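# Single facility location with polyhedral demand sets of comparable complexity: expected linear time in every fixed dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the location of one facility in $\mathbb R^d$ with respect to $M$ polytopes, each reached at its closest point under its own polyhedral gauge. The criterion is a positive combination of a fixed number of $k$-centrum functions, which includes the Weber and minimax criteria. A demand set and its unit ball are given both by inequalities or both by points. If these descriptions have total size $N$ and largest size $n$, then for fixed $d$ an exact solution can be found on a real RAM in expected time $O(N+M\log^c n)$, where $c$ is a constant. In particular the time is $O(Mn)$, which is optimal when the sizes are comparable. The same bound holds for bounded two-stage linear programs with relatively complete recourse and a fixed number of variables per stage. The proof rests on a localization theorem for the average of an inner and an outer approximation of the objective.

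**Keywords:** Location Theory, Linear programming in fixed dimension, Geometrical algorithms.

## 1 Introduction

In a single facility location problem one looks for a point that minimizes an aggregate of its distances to the existing facilities. Nickel, Puerto and Rodríguez-Chía [NPR00] let these facilities be convex sets, each with its own norm, and measured distances to the closest points. They characterized the optimal solutions through the regions on which all distances are affine. For polygons and polyhedral norms in the plane they proposed to construct this subdivision, which can have quadratic size, and to search it. Related models are treated in [MN11, JKMR15].

How much of this geometry has to be computed? In particular, can the problem be solved, in any fixed dimension, within the time needed to read it?

The answer is known to be positive in two situations. The minimax problem for one norm of constant complexity, and the problem with a bounded number of demand sets, are close to linear programming in fixed dimension, for which linear time methods are due to Megiddo [Meg84], Dyer [Dye86] and Clarkson [Cla95]. Second, Zemel [Zem84] minimizes a sum of convex functions in linear time when all their affine pieces are listed, and Ogryczak and Tamir [OT03] extend this to the $k$-centrum criterion. For polygons with sorted edges, Algorithm 5.1 of [NPR00] supplies such lists.

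Neither approach covers a sum of many distances to complicated sets. Already in $\mathbb R^3$ one distance function can have quadratically many pieces, and the natural linear program has $\Theta(M)$ variables. Parametric search [Meg83, NPT92] gives nearly linear bounds for programs with this block structure [CEH+21, CEP+21]. It evaluates each distance at a growing number of points, and the known bound for $q$ such evaluations on $n$ constraints is $O(n\log q)$ for small $q$ [Cha96]. The recent strongly polynomial algorithm for general linear programming [LP26] is superlinear in the number of variables. We know of no earlier $O(Mn)$ bound for the Weber problem with $M$ polytopes of size $n$.

We prove such a bound for every fixed dimension. More precisely, we obtain expected time $O(N+M\log^c n)$ for the criteria and input formats described in the abstract.

The algorithm does not evaluate the objective at most of the points it examines. It replaces each distance by the average of an inner and an outer approximation, and cuts with a subgradient of the resulting model. This cut may remove the optimum. We show that when it does, a constant fraction of the effort spent on the cut has improved the approximations at the optimum itself. Only a linear amount of such improvement is possible, so few cuts are wrong, and a search that tolerates errors succeeds.

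Several ingredients are borrowed. We use deferred data structures [KMR88], equal payments as in [BYE81], sensitivities [LS10], and search with backtracking [FRPU94]. Lemma 3.3 is an $\ell_1$ analogue of the row reweighting in [CLM+15].

Section 2 fixes the notation and the tools. Section 3 proves the localization theorem. Section 4 constructs one cut, and Section 5 combines cuts into the algorithm. Section 6 returns to the classical location criteria, and Section 7 lists what remains open.

## 2 Basic tools and definitions

We work on a real RAM with unit cost arithmetic and random sampling. The integers $d$ and $k$ are fixed, and constants may depend on them. Let $X\subset\mathbb R^d$ be a $d$-simplex and let $U>0$.

**Definition 2.1** *A block of size $n_i$ is a function on $X$ of one of the two types*

$$\text{(I)}\quad f_i(x)=\min\{u_k:\ u\in[-U,U]^k,\ (x,u)\in P_i\},$$

$$\text{(II)}\quad f_i(x)=\max\{\langle c_i(x),u\rangle:\ u\in[-U,U]^k,\ u\in P_i\}.$$

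*Here $P_i$ is given by $n_i$ linear inequalities, $c_i$ is affine, and the program is feasible for every $x\in X$.*

Blocks are convex and piecewise affine. We shall solve

$$F^*=\min_{x\in X}F(x),\qquad F=\sum_{i=1}^M f_i. \tag{P}$$

A vector $y\in\mathbb R^D$ *satisfies* a finite set $G\subset\mathbb R^D$ if $\langle h,y\rangle\ge0$ for all $h\in G$. According to the type of the block, write

$$f_G(x)=c_0+\min\{\langle c,y\rangle:(x,y)\in Y,\ y\text{ satisfies }G\}$$

or

$$f_G(x)=c_0+\max\{\langle c(x),y\rangle: y\in Y,\ y\text{ satisfies }G\}.$$

We omit the index of the block when it is clear.

**Lemma 2.1** *Each block can be written in linear time as $f_i=f_{H_i}$, where $|H_i|\le n_i$, $D$ is fixed, $Y$ is a polytope with $O(1)$ facets, and $y=0$ is feasible for every $x\in X$.*

**Proof:** For type I take $y=(x',u,\tau)$, and define $Y$ by

$$0\le\tau\le1,\qquad x'\in\tau X,\qquad x-x'\in(1-\tau)X,\qquad u\in\tau[-U,U]^k.$$

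Let $H_i$ consist of the inequalities of $P_i$, homogenized with $\tau$, and minimize $u_k+(1-\tau)U$. Since $f_i$ is convex and at most $U$, every feasible value is at least $f_i(x)$. The value $f_i(x)$ is attained with $\tau=1$.

For type II take $y=(u,\tau)$, homogenize in the same way, and maximize $\langle c_i(x),u\rangle-(1-\tau)U'$. Here $U'$ bounds $|\langle c_i(x),u\rangle|$ on $X\times[-U,U]^k$. Adding variables fixed at zero gives all blocks the same $D$. □

Thus $f_G$ is finite on $X$ for every $G$.

**Definition 2.2** *Let $\sigma\subseteq X$ be a closed simplex of any dimension. A solution of $G$ on $\sigma$ consists of an affine map $y(\cdot)$, an affine function $\varphi$ on $\mathbb R^d$, and a support $G_0\subseteq G$ of size $O(1)$, with the following properties.*

1. *For $x\in\sigma$, the point $y(x)$ is optimal for both $G$ and $G_0$, with value $\varphi(x)$.*
2. *For type I, $\varphi\le f_{G_0}$ on $X$. For type II, $y$ is constant and $\varphi=c_0+\langle c(\cdot),y\rangle$.*

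A solution on $\sigma$ is also a solution on every simplex contained in $\sigma$.

We use the following results, all in fixed dimension. A $\delta$-net of a weighted point set is a subset that meets every open halfspace carrying more than a fraction $\delta$ of the weight.

**(T1)** A random sample of size $O(\delta^{-1}\log(1/\delta p))$ is a $\delta$-net with probability at least $1-p$ [HW87]. For fixed $\delta$, a net of size $O(1)$ can be computed in linear time. In $\mathbb R^{e-1}$ one can also compute in linear time an approximate centerpoint, that is, a point such that every closed halfspace containing it carries at least a fraction $1/(2e)$ of the weight [Mat95, CM96].

**(T2)** Given $s$ hyperplanes, a simplex can be divided in time $O(s)$ into $O(1)$ simplices, the relative interior of each being crossed by at most $s/2$ hyperplanes [Cha93]. To cross a set means to meet it without containing it.

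**(T3)** For fixed $r$, a set of $s$ points in $\mathbb R^D$ can be partitioned in time $O(s)$ into at most $r$ classes of size at most $\max\{1,4s/r\}$. Each class is enclosed in a relatively open simplex, and every hyperplane crosses at most $\kappa r^{1-1/D}$ of these simplices, where $\kappa$ depends only on $D$. Moreover, after preprocessing in time $O(s\log s)$, the points in a halfspace can be listed in time $O(s^{1-1/(2D)})$ plus their number [Mat92].

**(T4)** Let $\tilde F$ be a sum of functions, each given as the maximum of a list of affine functions. In time linear in the total length of the lists one can find a minimizer $x_0$ on a simplex $\sigma$, and $p\in\partial\tilde F(x_0)$ with $\langle p,x-x_0\rangle\ge0$ on $\sigma$. This is the multiple choice linear program and its dual, solved in [Zem84].

## 3 Geometrical localization of optimal solutions

Fix an optimal solution $x^*$ of (P). It is used only in the analysis.

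By linear programming duality there are affine functions $\varphi_i^*$ with

$$\varphi_i^*\le f_i\ \text{ on }X,\qquad \varphi_i^*(x^*)=f_i(x^*),\qquad \sum_i\varphi_i^*\ge F^*\ \text{ on }X. \tag{1}$$

By duality and Helly's theorem we can also choose, for each block, an optimal $y_i^*$ at $x^*$ and a set $H_i^*\subseteq H_i$ of size $O(1)$ as follows.

- For type I, $\varphi_i^*\le f_{H_i^*}$ on $X$.
- For type II, $\varphi_i^*=c_0+\langle c(\cdot),y_i^*\rangle$ and $f_{H_i^*}(x^*)=f_i(x^*)$.

Call $G$ *outer* if $G\subseteq H_i$. Call it *inner* if every vector that satisfies $G$ also satisfies $H_i$.

**Definition 3.1** *A pair of block $i$ on $\sigma$ consists of a solution of an inner set and a solution of an outer set on $\sigma$. We put*

$$\varphi=\tfrac12(\varphi^{\rm in}+\varphi^{\rm out}),\qquad \psi=\tfrac12(\varphi^{\rm in}-\varphi^{\rm out}).$$

*The pair is useful at $x_0\in\sigma$ if $y_i^*$ does not satisfy the inner support, or if $y^{\rm out}(x_0)$ does not satisfy $H_i^*$.*

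**Lemma 3.1** *For every pair and every $x_0\in\sigma$,*

$$f_i(x^*)\ge\varphi(x^*)-|\psi(x^*)|,\qquad \varphi_i^*(x_0)\le f_i(x_0)\le\varphi(x_0)+|\psi(x_0)|. \tag{2}$$

*If the pair is not useful at $x_0$, then*

$$f_i(x^*)\ge\varphi(x^*)+|\psi(x^*)|,\qquad \varphi_i^*(x_0)\le\varphi(x_0)-|\psi(x_0)|. \tag{3}$$

**Proof:** The functions $\varphi\pm|\psi|$ are the maximum and the minimum of $\varphi^{\rm in}$ and $\varphi^{\rm out}$.

For type I we have $\varphi^{\rm out}\le f_i$ on $X$ and $\varphi^{\rm in}(x_0)\ge f_i(x_0)$. This gives (2). If $y_i^*$ satisfies the inner support $G_0$, then $f_i(x^*)\ge f_{G_0}(x^*)\ge\varphi^{\rm in}(x^*)$. If $y^{\rm out}(x_0)$ satisfies $H_i^*$, then $\varphi^{\rm out}(x_0)\ge f_{H_i^*}(x_0)\ge\varphi_i^*(x_0)$. This gives (3).

For type II we have $\varphi^{\rm in}\le f_i$ on $X$ and $\varphi^{\rm out}(x_0)\ge f_i(x_0)$. If $y^{\rm out}$ satisfies $H_i^*$, then $\varphi^{\rm out}(x^*)\le f_{H_i^*}(x^*)=f_i(x^*)$. If $y_i^*$ satisfies $G_0$, then $\varphi_i^*(x_0)\le f_{G_0}(x_0)=\varphi^{\rm in}(x_0)$. □

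A *model* on $\sigma$ consists of finitely many pairs $j$ with coefficients $m_j\ge0$, and of numbers $a_i\ge0$. For each block $i$, the number $a_i$ and the coefficients of its pairs add up to one. Whenever $a_i>0$, we are also given a convex function $\hat f_i\le f_i$ on $X$ that equals $f_i$ on $\sigma$. Define

$$\tilde F=\sum_jm_j\varphi_j+\sum_ia_i\hat f_i,\qquad E=\sum_jm_j|\psi_j|.$$

**Theorem 3.1** *Consider a model on $\sigma$, a point $x_0\in\sigma$, and numbers $\beta>0$ and $\rho_j\ge0$ such that*

$$m_j|\psi_j(x)|\le\frac{\rho_j}{\beta}E(x)\qquad\text{for all }j\text{ and }x. \tag{4}$$

*Then $V=\tilde F(x_0)+E(x_0)$ satisfies $V\ge F(x_0)$. If $\tilde F(x^*)\ge\tilde F(x_0)$, then $V=F^*$ or*

$$\sum_{j\text{ useful at }x_0}\rho_j\ge\beta/2 .$$

**Proof:** The first assertion follows from (2).

Put $e_j=m_j(|\psi_j(x^*)|+|\psi_j(x_0)|)$ and $e=\sum_je_j=E(x^*)+E(x_0)$. Combining (1), (2) and (3) gives

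$$0\ \ge\ \sum_i\big(f_i(x^*)-\varphi_i^*(x_0)\big)\ \ge\ \tilde F(x^*)-\tilde F(x_0)+\sum_{j\text{ not useful}}e_j-\sum_{j\text{ useful}}e_j .$$

Hence the useful pairs contribute at least $e/2$. By (4), $e_j\le\rho_je/\beta$, which proves the claim when $e>0$.

If $e=0$, then (2) gives $V=\tilde F(x_0)\le\tilde F(x^*)\le F^*$. □

The next two lemmas produce numbers $\rho_j$ that satisfy (4). We apply them to affine functions, regarded as vectors in $\mathbb R^{d+1}$.

**Lemma 3.2** *Given $v_j\in\mathbb R^e$, one can compute in linear time numbers $w_j\ge0$ with $\sum_jw_j\le2^e-1$ and*

$$|\langle v_j,\xi\rangle|\le w_j\sum_l|\langle v_l,\xi\rangle|\qquad\text{for all }j\text{ and }\xi.$$

**Proof:** We use induction on $e$, omitting the first coordinate if it vanishes on all the vectors. Otherwise put $b=\sum_j\operatorname{sign}(v_{j1})v_j$ and $\alpha_j=v_{j1}/b_1$. Then $\sum|\alpha_j|=1$, and $v_j'=v_j-\alpha_jb$ has first coordinate zero.

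With $I=\sum|\langle v_l,\xi\rangle|$ we have $|\langle b,\xi\rangle|\le I$ and $\sum|\langle v_l',\xi\rangle|\le2I$. Take $w_j=|\alpha_j|+2w_j'$, where the $w_j'$ belong to the vectors $v_j'$. □

**Lemma 3.3** *Fix $0<\eta<1$. Let the vectors $v_j\in\mathbb R^e$ have weights $\tau_j>0$ with sum $\tau$. After splitting $O(1)$ weights, one can compute in linear time numbers $\theta_j\in[0,1]$ such that the indices with $\theta_j<1$ have weight at most $\eta\tau$, and*

$$\theta_j|\langle v_j,\xi\rangle|\le\frac{c(e,\eta)}{\tau}\sum_l\tau_l\theta_l|\langle v_l,\xi\rangle|\qquad\text{for all }j\text{ and }\xi.$$

**Proof:** The case $e=0$ is trivial. Otherwise, weighted selection gives a number $s$ and a set $T$ of weight $\eta\tau/2$ such that $|v_{j1}|\ge s$ on $T$ and $|v_{j1}|\le s$ outside $T$.

Put $\theta_j'=1$ outside $T$. On $T$ put $\theta_j'=s/|v_{j1}|$, or $\theta_j'=0$ if $s=0$. Let $u_j=\theta_j'v_j$.

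If $s=0$, let $b=0$. If $s>0$, let $b$ be an approximate centerpoint of the vectors $\operatorname{sign}(u_{j1})u_j$, $j\in T$, within the hyperplane where the first coordinate is $s$. In both cases, for every $\xi$, the inequality $|\langle u_j,\xi\rangle|\ge|\langle b,\xi\rangle|$ holds on a set of weight at least $\eta\tau/(4e)$.

Write $u_j=\alpha_jb+u_j'$ with $|\alpha_j|\le1$ and $u_{j1}'=0$. Apply the induction hypothesis to the $u_j'$ with parameter $\eta/(8e)$, obtaining numbers $\theta_j''$ and a constant $c'$. Set $\theta_j=\theta_j'\theta_j''$. The indices with $\theta_j<1$ then have weight at most $\eta\tau$.

Let $I=\tau^{-1}\sum_l\tau_l\theta_l''|\langle u_l,\xi\rangle|$. At least half the weight of the set found above has $\theta_j''=1$. Hence $|\langle b,\xi\rangle|\le8eI/\eta$, and

$$\theta_j''|\langle u_j,\xi\rangle|\le|\langle b,\xi\rangle|+c'\big(I+|\langle b,\xi\rangle|\big)=O(I).\qquad\square$$

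## 4 Cuts from approximate distances

Let $n\ge\max n_i$ be larger than a suitable constant, and put $\lambda=\lceil\log_2n\rceil$. Section 5 fixes constants $\delta$ and $K$, and then a large constant $C$. Exponents hidden in $\lambda^{O(1)}$ never depend on $C$.

Replace each $n_i$ by $\max\{n_i,\lambda^C\}$, and let $N$ be the sum of the new values. This adds at most $M\lambda^C$. Put

$$\Gamma=N\lambda^{-C/(2D)},\qquad \varepsilon=\frac1{3D}.$$

Each of $M$, $N/n$ and $\sum_in_i^{1-1/(2D)}$ is at most $\Gamma$.

Draw from each $H_i$ a sample $R_i$ of size $\lceil\lambda^{C/2}\rceil$. By (T1), with probability at least $1-1/(2n)$, every vector that satisfies $R_i$ violates only $O(n_i\lambda^{1-C/2})$ members of $H_i$. Call the sampling *good* if the blocks for which this fails have total size at most $N/n$. By Markov's inequality it is good with probability at least $1/2$. No other randomness is used.

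### 4.1 Inner and outer sets

Apply (T3) recursively to $H_i$, down to depth $\ell_0=\lceil\log_2\lambda\rceil$. This defines a tree with $\lambda^{O(1)}$ nodes, which is built only on demand.

A node $v$ has a class $H_v$ and a polytope $\Delta_v\supseteq H_v$. At the root, $\Delta_v$ is a bounding box. At any other node it is the intersection of the parent's polytope with the closure of the enclosing simplex.

A node of depth $\ell$ has *price*

$$\pi_v=n_i\alpha^\ell,\qquad \alpha=r^{-(1-\varepsilon)}.$$

The constant $r$ is chosen so that $4/r\le\alpha/2$ and $\kappa r^{-\varepsilon}\le1/2$.

Nodes receive payments, and a node is *bought* when its payments reach its price. At depth less than $\ell_0$ we then construct its children. At depth $\ell_0$ we construct the reporting structure of (T3) for $H_v$. Either operation takes time $O(\pi_v)$. For the second, note that $(4/r)^{\ell_0}\lambda\le\alpha^{\ell_0}$.

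The *frontier* consists of the unbought nodes all of whose proper ancestors are bought. The set $G_i^{\rm in}$ consists of

- the sample $R_i$,
- the vertices of $\Delta_v$ for the frontier nodes $v$, and
- the classes of the bought nodes of depth $\ell_0$.

It is an inner set. We also keep an outer set $G_i^{\rm out}$, initially $R_i$, and a *log* of weighted points of $\mathbb R^D$, initially empty.

Call a node *touched* if $y_i^*$ violates a vertex of its polytope.

**Lemma 4.1** *The touched nodes of block $i$ satisfy $\sum_v(\pi_v/n_i)^{1-\varepsilon}\le2$.*

**Proof:** The parent of a touched node is touched. Since $y_i^*$ satisfies $H_v$, the hyperplane orthogonal to $y_i^*$ crosses the enclosing simplex of every touched node other than the root. Hence at most $(\kappa r^{1-3\varepsilon})^\ell$ nodes of depth $\ell$ are touched. Since $\alpha^{1-\varepsilon}\le r^{-(1-2\varepsilon)}$, they contribute at most $(\kappa r^{-\varepsilon})^\ell\le2^{-\ell}$. □

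### 4.2 Solving the blocks on a cell

Our computations hold a simplex, called the *cell*. At a *subdivision* the cell is divided into $O(1)$ simplices of the same dimension, and one of them becomes the new cell. The results of this section hold however that one is chosen.

A *test* asks for the sign of an affine function on the relative interior of the cell. To perform a *round* of $s$ tests, apply (T2) repeatedly, $C_0\lambda$ times, to the tests whose sign is not yet constant. This takes time $O(s+\lambda)$ and leaves at most $s/n^{C_0}$ tests undecided. A block that owns an undecided test is *dropped* from the current computation.

By enumerating bases, any block can be written on $X$ as the maximum of a list of affine functions in time $n^{O(1)}$. We choose the constant $C_0$ so that this time is $O(n^{C_0-2})$.

**Lemma 4.2** *Suppose that some blocks are each assigned one of the sets $G_i^{\rm in}$, $G_i^{\rm out}$, $H_i$. After $O(\lambda)$ rounds, each of them is dropped or has a solution of its set on the cell. If the sampling is good and*

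$$\sum_i|G_i^{\rm out}|\le\lambda^2\Gamma, \tag{5}$$

*then the time is $\lambda^{O(1)}\Gamma$, plus $O(n_i)$ for each block assigned $H_i$.*

**Proof:** We run Clarkson's two procedures [Cla95] for all blocks in parallel. Ties between optimal points are broken lexicographically. For each $x$, the optimum of a constraint set is then determined by a basis of at most $D$ of its members. The optimum of a subset either equals the optimum of the whole set or violates a member of that basis.

A set of size $O(1)$ is solved with $O(1)$ tests. For type I, we test the lexicographically dual feasible bases for primal feasibility. For type II, we compare the objective values of the vertices. The result is a solution on the closed cell, by continuity.

To solve an explicit set of $s$ constraints, give them weight one. Solve a $1/(3D)$-net, test all constraints for violation, double the weights of the violated ones, and repeat. An iteration multiplies the total weight by at most $1+1/(3D)$. Unless it is the last, it doubles the weight of a basis member. So there are $O(\log s)$ iterations, each taking time $O(s)$ and $O(1)$ rounds. The last net is the support.

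To solve the assigned set, begin with the explicit set $R_i$. Solve it, add all assigned constraints that $y(\cdot)$ violates at a vertex of the cell, and repeat. Since $y(\cdot)$ is affine, this adds every constraint violated anywhere on the cell. For each $x$ in the relative interior of the final cell, every repetition that is not yet optimal adds a basis member. Hence $D+1$ repetitions suffice.

All the vectors examined satisfy $R_i$, so the explicit sets have total size $\lambda^{O(1)}\Gamma$. Violated members of bought classes are found with (T3), and all other violated constraints by scanning. This gives the stated time. □

### 4.3 A probe

A *cut* is an open halfspace of $\mathbb R^d$ or the empty set. It *excludes* the points outside it, and it is *wrong* if it excludes $x^*$.

**ALGORITHM 4.1** (Probe)

*Input:* a cell and a budget $\beta$ with $N/n\le\beta\le KN$.

**STEP 1** Solve all sets $G_i^{\rm out}$. Set $a_i=1$ for all $i$. The blocks not dropped are *live*.

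**STEP 2** For $t=0,1,\dots$, as long as $N_t:=N2^{-t}>\beta$, perform the following *level*. Let $g_t$ be the largest power of two not exceeding $(\beta/N_t)^{1/(1-\varepsilon)}$.

- **2.1** Each live block spends a total duration $g_tn_i$ as follows. It solves $G_i^{\rm in}$, which together with its outer solution forms a pair $j$. It then pays at unit rate to each frontier node that contributed a vertex to the support. It stops paying when a node is bought or its duration is exhausted. The time elapsed is $\tau_j$. If some duration remains, it solves the new inner set and continues. A dropped block ceases to be live, keeps its $a_i$, and loses its pairs of this level.

- **2.2** Apply Lemma 3.3, with $\eta=1/4$, to the vectors $a_i\psi_j/(g_tn_i)$ with weights $\tau_j$. First add a zero vector to bring the total weight to $g_tN_t$. For each live block put
$$\bar\theta_i=\sum_{j\text{ of block }i}\frac{\tau_j\theta_j}{g_tn_i},\qquad m_j=\frac{a_i\tau_j\theta_j}{g_tn_i},$$
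where $j$ ranges over the pairs of this level.

- **2.3** If $\bar\theta_i\ge1/2$, divide these $m_j$ by $\bar\theta_i$, set $a_i=0$, and remove $i$ from the live blocks. Otherwise multiply $a_i$ by $1-\bar\theta_i$.

**STEP 3** Solve $H_i$ for the live blocks, and let $\hat f_i$ be the affine function obtained. For the dropped blocks let $\hat f_i=f_i$, written as an explicit maximum.

**STEP 4** Apply (T4) to $\tilde F$ on the final cell, obtaining $x_0$ and $p$. Record $x_0$ with the value $V=\tilde F(x_0)+E(x_0)$.

**STEP 5** Apply Lemma 3.2 to all the vectors $m_j\psi_j$. Give each pair $j$ of level $t$ the *charge*

$$\rho_j=\min\{\beta w_j,\ 4c(d+1,\tfrac14)\,\tau_jg_t^{-\varepsilon}\}.$$

Pay $\rho_j$ to every unbought node that contributed to its inner support. Enter $y^{\rm out}(x_0)$ in the log of each charged block, with weight equal to the total charge of that block. If a log now has weight at least $n_i$, compute a $\delta$-net of it, add to $G_i^{\rm out}$ all members of $H_i$ violated by a point of the net, and empty the log.

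*Output:* the cut $\{x:\langle p,x-x_0\rangle<0\}$.

We call Steps 1–3 the *run* of the probe. Below, the time spent on buying nodes and emptying logs is counted separately.

**Lemma 4.3** *A probe has the following properties.*

1. *Its cut excludes the final cell. If the cut is wrong, then $V=F^*$ or the useful pairs have total charge at least $\beta/2$.*
2. *Its charges and payments total $O(\beta)$, and block $i$ is charged $O(n_i)$.*
3. *Its run has at most $\Lambda=\lambda^{O(1)}$ subdivisions.*
4. *If the sampling is good and (5) holds, its time is $O(\beta)+\lambda^{O(1)}\Gamma$.*

**Proof:** We first check that the live blocks have total size at most $N_t$ at the start of level $t$. A block that stays live has $\theta_j<1$ on more than half its duration. These pairs have total weight at most $g_tN_t/4$, so the surviving size is at most $N_t/2$. Thus Step 2.2 is well defined, and the blocks solved in Step 3 have total size at most $\beta$.

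Step 2.3 preserves the sum of the coefficients of each block, so we obtain a model on the final cell. The $g_t$ are distinct powers of two below one, and

$$\tfrac12\beta g_t^\varepsilon\le g_tN_t\le\beta g_t^\varepsilon. \tag{6}$$

Step 2.3 multiplies coefficients by numbers between 1 and 2. So Lemma 3.3 gives, at level $t$,

$$m_j|\psi_j|\le\frac{2c(d+1,\frac14)\,\tau_j}{g_tN_t}\,E .$$

Together with (6) and Lemma 3.2, this proves (4). By (T4) the cut excludes the cell, and a wrong cut implies $\tilde F(x^*)\ge\tilde F(x_0)$. Theorem 3.1 now gives part 1.

The charges total at most $\beta\sum w_j=O(\beta)$. The durations total at most $\beta\sum_tg_t^\varepsilon=O(\beta)$, and supports have size $O(1)$. Block $i$ is charged $O(n_i\sum_tg_t^{1-\varepsilon})=O(n_i)$. This is part 2.

There are $O(\lambda)$ levels. Within a level, a block solves a new inner set only after a purchase, hence $\lambda^{O(1)}$ times. Lemma 4.2 gives part 3.

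The same lemma gives the time bound for all the solving. The probe makes at most $N\lambda^{O(1)}\le Mn^2$ tests, so it drops at most $Mn^{2-C_0}$ blocks. Their lists cost $O(M)$ in total. There are $M\lambda^{O(1)}$ pairs, and the remaining operations are linear in their number. □

The next lemma limits the number of wrong cuts.

**Lemma 4.4** *Let successive probes, with total budget $\beta_{\rm tot}$, use the same trees, outer sets and logs. Their useful pairs have total charge at most*

$$c_1N+c_1\delta\beta_{\rm tot},$$

*where $c_1$ does not depend on $\delta$, $K$ or $C$.*

**Proof:** Suppose that $y_i^*$ does not satisfy the inner support of a pair. The violated constraint is not in $H_i$, so it is a vertex of a touched frontier node.

Fix a touched node $v$, and consider the pairs to whose support it contributes. In the probes that end with $v$ unbought, their charges are paid to $v$, so they total less than $\pi_v$. In the probe that buys $v$, their durations at level $t$ total at most $\min\{\pi_v,g_tn_i\}$. Their charge in that probe is therefore

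$$O\Big(\sum_tg_t^{-\varepsilon}\min\{\pi_v,g_tn_i\}\Big)=O\big(n_i(\pi_v/n_i)^{1-\varepsilon}\big).$$

The equality follows by splitting the sum at $g_t=\pi_v/n_i$ into two geometric series. Later probes do not use $v$. By Lemma 4.1, this kind of useful charge is $O(n_i)$ for block $i$.

Now fix $h\in H_i^*$. The charge of the pairs whose outer point violates $h$ is the logged weight that violates $h$. When a log is emptied, either this weight is at most a fraction $\delta$ of the log, or $h$ enters $G_i^{\rm out}$. In the second case no later outer point violates $h$.

By Lemma 4.3 a log never weighs more than $O(n_i)$. Allowing for that one log and for the last one, the charge associated with $h$ is $O(n_i)$ plus $\delta$ times the total charge of the block. Sum over the $O(1)$ members of $H_i^*$ and over the blocks. □

## 5 Searching with wrong cuts

Put $q=8\Lambda$. All budgets will be at least $N/q^d$, which exceeds $N/n$. Choose $C$ so large that the terms $\lambda^{O(1)}\Gamma$ occurring in this paper are at most $N/q^d$.

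Count one unit of payment as one unit of time. Under the hypotheses of Lemma 4.3(4), a run then takes time at most $c_2\beta$ for a constant $c_2$. If a run ever exceeds this bound, we abandon the whole computation and sample again.

We interrupt a run at each subdivision, and also after every $c_2\beta/\Lambda$ units of time. An interruption of the second kind is treated as a subdivision with one piece. A run thus has at most $2\Lambda$ subdivisions. Once finished, it continues to offer subdivisions with one piece.

By recording all changes to memory, we can undo the work done since the previous interruption in time $O(\beta/q)$. Payments and purchases are undone as well, but structures already built are kept for reuse.

For each dimension $m=0,\dots,d$ we keep a separate copy of the trees, outer sets and logs. It is used by the probes on $m$-simplices.

**ALGORITHM 5.1** (Separate)

*Input:* an $m$-simplex $\sigma\subseteq X$ and a budget $\beta$.

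**STEP 1** If $m=0$, perform a probe and return its cut. Otherwise start a run on $\sigma$ with budget $\beta$, and put $\sigma$ on a stack.

**STEP 2** Repeat the following $q$ times.

- **2.1** Take the subdivision of the top cell offered by the run. Call Separate, with budget $\beta/q$, on each facet of each piece. Let $I$ be the intersection of $\sigma$ with the cuts returned.
- **2.2** If $I$ meets a piece, push that piece and continue the run on it to the next interruption. Otherwise pop the top cell and undo the corresponding work. The bottom cell is never popped.

**STEP 3** If the run is finished, perform Steps 4 and 5 of the probe, and give its cut weight $\beta$. Otherwise undo the run. Give every cut obtained in Step 2 weight $\beta/q$.

**STEP 4** Let $Z$ be the set of points of $\mathbb R^d$ excluded by total weight less than $\beta/(4(d+1))$.

*Output:* a cut that contains $Z$ and excludes $\sigma$.

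**Lemma 5.1** *The output exists and can be computed in time $q^{O(1)}$. The recursive calls have total budget $O(\beta)$. If the output is wrong, then the completed probes with wrong cuts inside this call have total budget at least $\beta/(4(d+1))^m$.*

**Proof:** We use induction on $m$. The case $m=0$ is Lemma 4.3(1).

In Step 2 the convex set $I$ misses all the facets. So it either lies in the relative interior of one piece or misses the top cell.

Fix $x\in\sigma$. Consider the number of stack entries that contain $x$ minus the number that do not. A repetition changes this difference by at most one. If $x\in I$, the difference increases: either a piece containing $x$ is pushed, or a cell not containing $x$ is popped.

Suppose that $x\notin I$ in at least $q/4$ repetitions. Then $x$ is excluded by weight at least $\beta/4$. Otherwise the difference ends above $q/2=4\Lambda$. The stack is nested, so its first $4\Lambda$ entries contain $x$. The run has therefore finished on a cell containing $x$, and its cut, of weight $\beta$, excludes $x$. In both cases $x$ is excluded by weight at least $\beta/4$.

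A cut that excludes a convex combination excludes one of the points combined. By Carathéodory's theorem, every point of $co(Z)$ is therefore excluded by weight less than $\beta/4$. So $co(Z)$ misses $\sigma$. Since $Z$ is open, the required cut exists. It can be found by linear programming over the vertices and directions generating the cells of the arrangement of the $O(q)$ boundary hyperplanes.

There are $O(q)$ direct recursive calls, each with budget $\beta/q$, and the depth is at most $d$. This bounds the total budget.

Finally, if the output is wrong then $x^*\notin Z$. So the wrong cuts in Step 3 have weight at least $\beta/(4(d+1))$. Apply the induction hypothesis to those that came from recursive calls. □

**Theorem 5.1** *Fix $d$ and $k$. Let $M$ blocks as in Definition 2.1 have total size $N$, and let each have size at most $n$, where $n\ge2$. An optimal solution of (P) can be computed on a real RAM in expected time*

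$$O(N+M\log^cn),$$

*where $c$ depends only on $d$ and $k$. The answer is always correct. In particular, the expected time is $O(Mn)$.*

**Proof:** Enlarge the sizes and draw the samples as in Section 4. Call Separate on $X$ with budget $KN$. Among all the recorded points, return one with the least value $V$.

*Correctness.* Every record satisfies $V\ge F(x_0)$, so it suffices to show that some record has $V=F^*$. Suppose that none has.

The final cut excludes $X$, so it is wrong. By Lemma 5.1, the probes with wrong cuts have total budget at least $c_3KN$, and all probes have total budget at most $c_4KN$. Here $c_3,c_4>0$ depend only on $d$. By Lemma 4.3(1), the useful charge is at least $c_3KN/2$.

On each of the $d+1$ copies, the work that is not undone is a sequence of complete probes. By Lemma 4.4 the useful charge is at most

$$(d+1)c_1N+c_1c_4\delta KN.$$

Choose $\delta=c_3/(8c_1c_4)$ and $K=8(d+1)c_1/c_3$. The bound becomes $c_3KN/4$, a contradiction. This argument does not assume that the sampling is good.

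*Time.* Assume now that it is good. Emptying the log of block $i$ consumes charge at least $n_i$. If the sample of the block has the property in Section 4, this adds $O(n_i\lambda^{1-C/2})$ constraints. The other blocks have at most $\Gamma$ constraints altogether. Since the total charge is $O(N)$, the outer sets have total size $O(\lambda\Gamma)$. Thus (5) holds throughout, and no run exceeds its bound.

Apart from its recursive calls, Separate takes time $O(\beta)$, so all calls together take $O(N)$. Each node is built at most once per copy, and only after receiving its price. All payments, including those undone, total $O(N)$. Emptying a log takes time $O(n_i)$ plus the number of its entries, which is again $O(N)$ in total.

We abandon an attempt when it exceeds this time bound. The expected number of attempts is at most two. Undoing the enlargement of the sizes gives the stated bound. □

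## 6 Relationships with the classical problems

Let $A_1,\dots,A_M\subset\mathbb R^d$ be nonempty polytopes. Let $\gamma_i$ be the gauge of a polytope $B_i$ that has the origin in its interior. Symmetry is not required, and positive weights can be absorbed into the gauges. Put

$$d_i(x)=\min_{a\in A_i}\gamma_i(x-a).$$

Let $T_k$ denote the sum of the $k$ largest components of a vector. We consider

$$\min_{x\in\mathbb R^d}\ \sum_{l=1}^J\mu_l\,T_{k_l}\big(d_1(x),\dots,d_M(x)\big), \tag{7}$$

where $\mu_l>0$ and $1\le k_l\le M$. With $J=1$ this is the $k$-centrum problem. It is the Weber problem for $k_1=M$ and the minimax problem for $k_1=1$. The cent-dian problem has $J=2$.

**Theorem 6.1** *Fix $d$ and $J$. Suppose that, for each $i$, the polytopes $A_i$ and $B_i$ are given both by inequalities or both as convex hulls of points, with $n_i$ items in all. The lists may be unsorted and redundant. With $N=\sum n_i$ and $n=\max n_i$, problem (7) can be solved exactly on a real RAM in expected time $O(N+M\log^cn)$.*

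**Proof:** As in [OT03], we use

$$T_k(t)=\min_\vartheta\Big\{k\vartheta+\sum_i(t_i-\vartheta)_+\Big\}.$$

Thus (7) amounts to minimizing over $(x,\vartheta)\in\mathbb R^{d+J}$ the linear function $\sum_l\mu_lk_l\vartheta_l$ plus the functions

$$f_i(x,\vartheta)=\sum_l\mu_l\big(d_i(x)-\vartheta_l\big)_+ .$$

The linear function is a block of constant size.

In the first format, write the inequalities of $B_i$ as $\langle g,z\rangle\le1$. Then $f_i$ is the minimum of $\sum_l\mu_lu_l$ subject to

$$a\in A_i,\qquad \langle g,x-a\rangle\le t\ \text{ for all }g,\qquad u_l\ge t-\vartheta_l,\qquad u_l\ge0.$$

This is of type I.

In the second format, duality shows that $f_i$ is the maximum of $\langle p,x\rangle-s-\sum_l\nu_l\vartheta_l$ subject to

$$0\le\nu_l\le\mu_l,\qquad \langle p,b\rangle\le\sum_l\nu_l,\qquad \langle p,a\rangle\le s,$$

for the listed points $b$ of $B_i$ and $a$ of $A_i$. This is of type II.

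It remains to supply $X$ and $U$. By linear programming in fixed dimension and selection, we compute in time $O(N)$ the objective value $F_0$ at the origin, and a number $R$ such that $[-R,R]^d$ contains all the sets $A_i$, $B_i$ and $B_i^\circ$. Since $d_i(x)\ge(\|x\|_\infty-R)/R$, every optimal location satisfies $\|x\|_\infty\le R+RF_0/\mu_1$.

We may take $\vartheta_l$ to be the $k_l$-th largest distance, which lies in $[0,F_0/\mu_1]$. Let $X$ be a simplex containing the resulting box. On $X$, the optimal auxiliary variables above have explicit bounds in terms of $X$, $R$ and the $\mu_l$, which gives $U$. Now apply Theorem 5.1. □

**Remark 6.1** Every item of the input must be read, so the bound is optimal whenever $M\log^cn=O(N)$. This holds when the sizes are comparable. More generally, it holds when the largest size is at most $2^{(N/M)^{1/c}}$.

**Corollary 6.1** *Consider a two-stage linear program with $M$ scenarios, $n$ constraints per scenario, and a fixed number of variables in each stage. Suppose that the first stage ranges over a given simplex, the second stage variables have given bounds, and every scenario is feasible for every first stage decision. Then the program can be solved in expected time $O(Mn)$.*

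**Proof:** Each weighted recourse function is a block of type I. Once the first stage is known, each scenario is solved by [Meg84]. □

**Corollary 6.2** *In fixed dimension, whether a point $b$ lies in the Minkowski sum of $M$ nonempty polytopes, each given by $n$ inequalities, can be decided in expected time $O(Mn)$.*

**Proof:** Their support functions are blocks of type II. The point lies in the sum if and only if the sum of these functions minus $\langle b,\cdot\rangle$ is nonnegative on a simplex with the origin in its interior. □

## 7 Concluding remarks

The regional facility proposed at the end of [NPR00] is also covered when it is a polytope given in the same format as the other data. It adds a fixed number of variables, and its own description, to every block.

Theorem 6.1 does not give $O(N)$ for all inputs. If a few sets are exponentially more complicated than the average, the term $M\log^cn$ may dominate. We do not treat arbitrary monotone norms of the distances, nor a demand set given by points together with a complicated unit ball given by inequalities. The constants are large, so the result concerns the complexity of the problem and is not offered as a practical method.

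Randomness enters only through the initial samples. Whether it can be removed at no cost in time remains open.
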